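# Gomory relaxations, Barvinok's formula and the cost of exact leading terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lasserre bounds the optimal value of a Gomory relaxation by inspecting the leading terms of Barvinok's formula. We determine how long the formula must be for this bound to be exact, when the dimension $n\ge2$ is fixed and one signed unimodular decomposition serves all right-hand sides. Let $\Delta$ be the order of the underlying group and $L=\log 2\Delta$. With $O(\delta^{-(n-1)}L^{n(n-1)})$ cones, the bound can be made exact for all generic objectives at once, at all but a fraction $\delta$ of the right-hand sides. For $0<\delta<1/2$ this is optimal in the worst case, up to a power of $\log(L/\delta)$. So the exponent of $L$ is quadratic in $n$, whereas $O(L^{n\ln n})$ cones suffice for counting.

Keywords: Integer programming; generating functions; group relaxations; lower bounds.

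## 1 Introduction

Let $n\ge2$ be fixed, let $A\in\mathbf Z^{n\times n}$ be nonsingular, and let $b\in\mathbf Z^n$ and $c=A'\gamma$ with $\gamma>0$. We study the integer program

$$\mathbf G\to\quad p^*:=\max\{c'x\mid Ax\le b;\ x\in\mathbf Z^n\}.\tag{1.1}$$

This is Gomory's relaxation [9], which keeps only the constraints of an optimal basis of the linear program. Up to translation there are $\Delta:=|\det A|$ different right-hand sides. We put $L:=\log2\Delta$.

Barvinok's algorithm [4] writes the generating function of the feasible set as a signed sum over unimodular cones, whose directions depend on neither $b$ nor $c$. Lasserre [14] observed that the leading terms of this sum give an upper bound $\rho^*$ on $p^*$, which is exact unless they cancel. He suggested this as an alternative to dynamic programming for $\mathbf G$.

Later work deals with cancellation by further computation on the given formula. The digging algorithm of De Loera et al. [7] examines the next terms one after another, and may take exponentially many steps. Binary search with Hadamard products takes polynomial time; see Barvinok and Woods [5] and Hoşten and Sturmfels [11].

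However, a cone has many signed decompositions, and $\rho^*$ depends on the one chosen. We ask how far inspection alone can go when this choice is made as well as possible. To our knowledge, neither a guarantee of exactness for short decompositions of arbitrary cones, nor a lower bound valid for all decompositions, was known. Our results are as follows.

- For $0<\delta<1$ we construct a decomposition with $O(\delta^{-(n-1)}L^{n(n-1)})$ cones, in time polynomial in $1/\delta$ and the input size. At all but a fraction $\delta$ of the right-hand sides, it gives $\rho^*=p^*$ for every generic $\gamma>0$.

- For decompositions independent of $b$, and $\delta<1/2$, this length is optimal in the worst case up to a power of $\log(L/\delta)$. On a suitable family of matrices, $O(L^{n(n-1)-\eta})$ cones, with any $\eta>0$, leave almost every right-hand side with an objective for which the inspection fails. The factor $\delta^{-(n-1)}$ is needed even for a single objective.

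- For $n=2$ we give an instance that requires $\Delta/182$ cones, even if the decomposition is chosen with knowledge of $b$ and $c$.

## 2 Notation and preliminaries

### 2.1 Notation and definitions

A prime denotes transposition, $\mathbf 1$ is the vector of ones, and $z^y:=z_1^{y_1}\cdots z_n^{y_n}$. We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\log$ for the logarithm to base 2. Implied constants depend only on $n$, except where stated.

We work with the slack vector $y=b-Ax$. The lattice $\Lambda:=A\mathbf Z^n$ has index $\Delta$ and contains $\Delta\mathbf Z^n$. We have $p^*=\gamma'b-p(b,\gamma)$, where

$$p(b,\gamma):=\min\{\gamma'y\mid y\in Y(b)\},\qquad Y(b):=(b+\Lambda)\cap\mathbf N^n.\tag{2.1}$$

As $\gamma'b$ is the value of the linear program, $p(b,\gamma)$ is the integrality gap. It depends only on the class of $b$ in $\mathbf Z^n/\Lambda$. Fractions of right-hand sides always refer to these $\Delta$ classes.

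### 2.2 Barvinok's formula and its leading terms

**Definition 2.1.** A *scheme* for $\Lambda$, of *length* $|I|$, consists of signs $\epsilon_i=\pm1$ and bases $(w_{i1},\dots,w_{in})$ of $\Lambda$, $i\in I$, all independent of $b$, together with points $a_i(b)\in b+\Lambda$ for each class $b$, such that

$$\sum_{y\in Y(b)}z^y=\sum_{i\in I}\epsilon_i\frac{z^{a_i(b)}}{\prod_{k=1}^n(1-z^{w_{ik}})}\tag{2.2}$$

as rational functions, and

$$a_i(b)\in\sum_{k=1}^n[0,1]\,w_{ik}+[-1,1]^n.\tag{2.3}$$

In Barvinok's formula $a_i(b)$ lies in the fundamental parallelepiped of the $i$-th cone, so (2.3) holds. The definition covers every signed decomposition into full-dimensional unimodular cones, in the dual form or in the half-open primal form of [13]. The cube in (2.3) also permits a small shift of each apex.

The dual form of Barvinok's algorithm has recursion depth at most $1+\log L/\log\frac n{n-1}$ and creates at most $n$ cones per step [12, Section 2]. Hence it gives a scheme of length $O(L^{n\ln n})$.

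Call $\gamma$ *generic* if $\gamma>0$ and $\gamma'w_{ik}\ne0$ for all $i,k$. For such $\gamma$ let $J_i:=\{k\mid\gamma'w_{ik}<0\}$, and choose $u_{ik}=\pm w_{ik}$ with $\gamma'u_{ik}>0$. Let $C_i$ be the cone generated by $u_{i1},\dots,u_{in}$, and put

$$v_i:=a_i(b)-\sum_{k\in J_i}w_{ik},\qquad \rho(b,\gamma):=\min_{i\in I}\gamma'v_i.\tag{2.4}$$

Lasserre's bound is $\rho^*=\gamma'b-\rho(b,\gamma)$. Part (a) below is his result [14, Theorem 3.1].

**Lemma 2.2.** *Let (2.2)–(2.3) hold for a given $b$, and let $\gamma$ be generic.*

(a) *We have $\rho(b,\gamma)\le p(b,\gamma)$. Equality holds if and only if the signs $\epsilon_i(-1)^{|J_i|}$ of the indices attaining the minimum in (2.4) have a nonzero sum.*

(b) *The cones $C_i$ cover $\mathbf R^n_+$.*

(c) *If $y\in b+\Lambda$ and $y+[-1,1]^n\subset\operatorname{int}C_i$ for some $i$, then $\rho(b,\gamma)\le\gamma'y$.*

*Proof.* The $i$-th term of (2.2) equals $\epsilon_i(-1)^{|J_i|}z^{v_i}/\prod_k(1-z^{u_{ik}})$. Expanding near $z=\mathrm e^{-\gamma}$, where all the series converge absolutely, gives an identity of indicator functions:

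$$[Y(b)]=\sum_{i\in I}\epsilon_i(-1)^{|J_i|}\Big[v_i+\sum_k\mathbf Nu_{ik}\Big].\tag{2.5}$$

(a) By (2.5), no $y\in Y(b)$ has $\gamma'y<\rho(b,\gamma)$, and the sum of signs counts those with $\gamma'y=\rho(b,\gamma)$.

(b) Let $x\in\mathbf N^n$ and $y\in Y(b)$. Infinitely many of the points $y+k\Delta x$, $k\in\mathbf N$, lie in the same set $v_i+C_i$, so $x\in C_i$. The union of the $C_i$ is closed and invariant under positive scaling, and so it contains $\mathbf R^n_+$.

(c) By (2.3), $v_i=e+\sum_k\tau_ku_{ik}$ with $\|e\|\le1$ and $\tau_k\in[0,1]$. Write $y-v_i=\sum_km_ku_{ik}$ with $m_k\in\mathbf Z$. Since $y-e\in\operatorname{int}C_i$, we have $m_k+\tau_k>0$. Thus $m_k\ge0$ for all $k$, and $\gamma'v_i\le\gamma'y$. $\square$

We say that a scheme *solves* $b$ if $\rho(b,\gamma)=p(b,\gamma)$ for every generic $\gamma$. Let $\mathcal N(\Lambda,\delta)$ be the least length of a scheme that solves all but at most $\delta\Delta$ classes.

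## 3 A formula that solves most right-hand sides

As in Ash and Rudolph [2] and Barvinok [4], the generators will be short lattice vectors. We attach them to the vertices of a fine subdivision, a device that Gunnells [10] uses for modular symbols of rank one. The point here is to take norms whose unit balls are thin needles pointing into the positive orthant. A generator with coordinates of both signs is then confined to the width of the needle.

**Theorem 3.1.** *There is a constant $K_0$, depending only on $n$, such that for every $\Lambda$ and every integer $M\ge1$ there is a scheme of length $O((M\log2M\Delta)^{n-1})$ with properties* (a) *and* (b) *below. Its signs and bases, and the points $a_i(b)$ for a given $b$, are computable in time polynomial in $M$ and the input size.*

(a) *Suppose that*

$$\prod_{j=1}^n|2y_j+1|>K_0\Delta/M\quad\text{for all }y\in b+\Lambda.\tag{3.1}$$

*Then for every generic $\gamma$ all the points $v_i$ lie in $Y(b)$, and so the scheme solves $b$.*

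(b) *Condition (3.1) fails for a fraction $O(L^{n-1}/M)$ of the classes, and for none if $M>K_0\Delta$.*

*Consequently $\mathcal N(\Lambda,0)=O((\Delta L)^{n-1})$, and for $0<\delta<1$,*

$$\mathcal N(\Lambda,\delta)=O\big(\delta^{-(n-1)}L^{n(n-1)}\big).\tag{3.2}$$

*Proof. Step 1: labels.* Let $R:=nM\lceil\log2M\Delta\rceil$ and $\Sigma:=\{t\in\mathbf R^n_+\mid\mathbf 1't=R\}$. The hyperplanes on which a sum of consecutive coordinates is an integer cut $\Sigma$ into its standard triangulation. It has $R^{n-1}$ simplices with integral vertices, and two vertices of one simplex differ by at most 1 in each coordinate.

For a vertex $t$ put $s_j:=(1+1/M)^{t_j}$, and define the norm

$$\|y\|_t:=\max\Big\{\max_j\Big|\frac{y_j}{s_j}\Big|,\ M\max_{j,k}\Big|\frac{y_j}{s_j}-\frac{y_k}{s_k}\Big|\Big\}.$$

Let $w(t)$ be a shortest nonzero vector of $\Lambda$ in this norm, chosen lexicographically positive, and let $\mu_t:=\|w(t)\|_t$. The unit ball $B_t$ contains all $y$ with $|y_1/s_1|\le1/2$ and $|y_j/s_j-y_1/s_1|\le1/(2M)$ for $j\ge2$. Together with Minkowski's theorem, this gives

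$$\mu_t^nM^{1-n}\prod_js_j\le\mu_t^n\operatorname{vol}B_t\le2^n\Delta.\tag{3.3}$$

Passing to another vertex $\tilde t$ of the same simplex changes each $y_j/s_j$ by at most $\|y\|_t/M$. Hence the two norms agree within a factor 3, and

$$\|w(\tilde t)\|_t\le3\mu_{\tilde t}\le9\mu_t.\tag{3.4}$$

We also have

$$t_j=0\ \Longrightarrow\ w(t)_j=0.\tag{3.5}$$

Indeed, some $t_k$ is at least $R/n$, so that $s_k\ge2M\Delta$. Then $\Delta$ times the $k$-th unit vector lies in $\Lambda$ and has norm at most $1/2$. But if $t_j=0$, every integral $y$ with $y_j\ne0$ has $\|y\|_t\ge1$.

*Step 2: a signed decomposition.* We use the degree argument behind Sperner's lemma. Choose $\ell>0$ with $\ell'w(t)>0$ for all vertices $t$. Let $\phi$ map $\Sigma$ into the hyperplane $\{\ell'y=1\}$, affinely on each simplex, with $\phi(t)=w(t)/\ell'w(t)$ at the vertices. Let $\phi_0(t):=(t_j/(R\ell_j))_j$, an affine bijection of $\Sigma$ onto $\{y\ge0\mid\ell'y=1\}$.

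By (3.5), the linear homotopy from $\phi$ to $\phi_0$ keeps the facet $\{t_j=0\}$ inside $\{y_j=0\}$. So the two maps have the same degree at every point with no zero coordinate. Counting preimages with orientation, we obtain

$$[\mathbf R^n_+]=\sum_\sigma\pm\big[\operatorname{cone}\{w(t)\mid t\text{ a vertex of }\sigma\}\big]\tag{3.6}$$

outside finitely many hyperplanes. The sum is over the simplices $\sigma$ with linearly independent labels.

*Step 3: the scheme.* Fix such a simplex and one of its vertices $t$. By (3.4), the convex hull of its labels and their negatives lies in $9\mu_tB_t$. By (3.3), the labels therefore generate a sublattice of $\Lambda$ of index at most $9^nn!$.

If this index exceeds 1, subdivide the cone at a nonzero point of $\Lambda$ in the half-open parallelepiped of its generators. This gives at most $n$ cones of smaller index, and multiplies the largest norm of a generator by at most $n$. After at most $9^nn!$ rounds, (3.6) becomes a signed sum of $O(R^{n-1})$ cones, each generated by a basis $(w_{ik})_k$ of $\Lambda$. All generators are lexicographically positive. Each $i$ comes with a vertex $t$ such that

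$$\|w_{ik}\|_t\le H\mu_t,\qquad k=1,\dots,n,\tag{3.7}$$

where $H$ depends only on $n$.

We treat boundaries as in [12, 13]. For $y\in b+\Lambda$, evaluate the identity at $y+\frac12\mathbf 1+(\eta,\eta^2,\dots,\eta^n)$ and let $\eta\downarrow0$. The left side becomes $[Y(b)]$. The $i$-th cone gives the indicator function of a set $a_i(b)+\sum_k\mathbf Nw_{ik}$, where

$$a_i(b)+\tfrac12\mathbf 1\in\sum_k[0,1]\,w_{ik}.\tag{3.8}$$

By lexicographic positivity, the generating series converge on a common open set. This proves (2.2) and (2.3). All numbers involved have size polynomial in $M$ and the input size, and the vectors $w(t)$ are found by Lenstra's algorithm [15].

*Step 4: proof of* (a). Let $\gamma$ be generic, fix $i$, and take $t$ as in (3.7). By (3.8), $v_i+\frac12\mathbf 1\in\sum_k[0,1]u_{ik}$. Since $\gamma>0$ and $\gamma'u_{ik}>0$, each $u_{ik}$ has a positive coordinate. So (3.7) gives $(u_{ik})_j/s_j\ge-H\mu_t/M$ for all $j$.

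Put $x_j:=((v_i)_j+\frac12)/s_j$. These numbers are at least $-nH\mu_t/M$, and any two differ by at most $nH\mu_t/M$. If $v_i\notin Y(b)$, one of them is negative, and then $|x_j|\le nH\mu_t/M$ for all $j$. By (3.3),

$$\prod_j|2(v_i)_j+1|\le\Big(\frac{2nH\mu_t}M\Big)^n\prod_js_j\le(4nH)^n\frac\Delta M.$$

This contradicts (3.1) with $K_0:=(4nH)^n$. So every $v_i$ is feasible, and $\rho(b,\gamma)\ge p(b,\gamma)$. Lemma 2.2(a) gives equality.

*Step 5: proof of* (b). The number of $y\in\mathbf Z^n$ with $\prod_j|2y_j+1|\le X$ is zero for $X<1$, and at most $2^nX(1+\ln X)^{n-1}$ otherwise. Take $X=K_0\Delta/M$.

Finally, $M=\lfloor K_0\Delta\rfloor+1$ gives the bound on $\mathcal N(\Lambda,0)$. For (3.2), let $M$ be the smaller of this number and a large constant multiple of $L^{n-1}/\delta$, rounded up. In both cases $\log2M\Delta=O(L)$. $\square$

One need not verify (3.1) in order to use the formula, since Lemma 2.2(a) tells whether the value obtained is exact.

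## 4 A matching lower bound

### 4.1 The result

Fix an integer $d\ge2$. In this section, constants may depend on $d$ as well as on $n$. We say that a scheme *fails* at $(b,\gamma)$ if $\gamma$ is generic, $p(b,\gamma)>0$ and $\rho(b,\gamma)\le p(b,\gamma)/d$. The leading terms then cancel, and $\rho^*$ closes at most a fraction $1/d$ of the integrality gap.

**Theorem 4.1.** *There are constants $0<\kappa\le1\le K$ with the following property. For all integers $N\ge K$ and $r\ge1$ with $r^{n-1}\le N^2$, there is a lattice $\Lambda\subset\mathbf Z^n$ with $r\log N\le L\le Kr\log N$ such that every scheme of length at most $\kappa(rN)^{n-1}$ satisfies:*

(a) *For a fraction at least $(1+KN/r^{n-1})^{-1}$ of the classes $b$, it fails at $(b,\gamma)$ for some $\gamma$.*

(b) *If $r=1$, then for each generic $\gamma$ in a nonempty open set of positive vectors that depends only on $\Lambda$, it fails at $(b,\gamma)$ for a fraction at least $(1+KN)^{-1}$ of the classes.*

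**Corollary 4.2.** (a) *For every $0<\delta<1/2$ there are lattices with arbitrarily large $L$ such that*

$$\mathcal N(\Lambda,\delta)=\Omega\Big(\delta^{-(n-1)}\Big(\frac L{\log(L/\delta)}\Big)^{n(n-1)}\Big).$$

(b) *There is a sequence of lattices with $L\to\infty$ on which, for any $\eta>0$, schemes of length $O(L^{n(n-1)-\eta})$ fail for a fraction $1-o(1)$ of the classes $b$, with an objective depending on $b$.*

(c) *For all small $\delta>0$ there are a lattice with $L=O(\log(1/\delta))$ and a vector $\gamma>0$ with the following property. If $\gamma$ is generic for a scheme, and $\rho(b,\gamma)=p(b,\gamma)$ for all but at most $\delta\Delta$ classes, then the scheme has length $\Omega(\delta^{-(n-1)})$.*

*Proof.* (a) Take $r$ large and $N:=\lfloor r^{n-1}/(2K\delta)\rfloor$. The fraction in Theorem 4.1(a) is at least $2\delta/(1+2\delta)>\delta$. Hence $\mathcal N(\Lambda,\delta)>\kappa(rN)^{n-1}=\Omega(\delta^{-(n-1)}r^{n(n-1)})$. As $r\le L$, we have $\log N=O(\log(L/\delta))$, and so $r=\Omega(L/\log(L/\delta))$.

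(b) Let $r\to\infty$ and $N:=\lceil r^{n-1}/\log r\rceil$. Then $L=\Theta(r\log r)$ and $(rN)^{n-1}=L^{n(n-1)-o(1)}$, while $N/r^{n-1}\to0$.

(c) Use Theorem 4.1(b) with $N:=\lfloor1/(2K\delta)\rfloor$. $\square$

Since $n\ln n<n(n-1)$, part (b) applies to Barvinok's own decomposition in every dimension $n\ge2$.

To prove the theorem, we construct a lattice on which one objective forces a choice: spend about $N^{n-1}$ cones, or fail on a fraction about $1/N$ of the classes. Diagonal symmetries repeat this choice for $r^{n-1}$ objectives. We show that the costs add up, and that the failures are almost independent.

### 4.2 An auxiliary lattice

The symmetries are units of a totally real field, as in the lower bound of Bárány, Howe and Lovász [3] for vertices of integer hulls. We use fields of the type introduced by Ankeny, Brauer and Chowla [1], whose units are explicit and small. From now on $N$ is sufficiently large.

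**Lemma 4.3.** *There are constants $0<\beta\le1$ and $h\in\mathbf N$, and for each $N$ a lattice $\Gamma=G\mathbf Z^n\subset\mathbf R^n$ and a linear bijection $\lambda$ of $\mathbf R^{n-1}$ onto $\{x\mid\mathbf 1'x=0\}$, such that:*

(a) *$\det\Gamma=\Theta(N)$ and $\|G\|,\|G^{-1}\|\le N^h$.*

(b) *If $w\in\Gamma$, $w\ge-\beta\mathbf 1$ and $\mathbf 1'w<N$, then $w=0$.*

(c) *$\prod_j|w_j|\ge N^{-h}$ for all nonzero $w\in\Gamma$.*

(d) *$\|t\|\le\|\lambda(t)\|\le2n\|t\|$ for all $t$. For $t\in\mathbf Z^{n-1}$, the matrix $D_t:=\operatorname{diag}(N^{\lambda_j(t)})$ satisfies $D_t\Gamma=\Gamma$.*

*Proof.* Let

$$P(X):=(X-N)\prod_{j=1}^{n-1}(X-j)-1.$$

By changes of sign, $P$ has a root $\alpha_j$ within $1/3$ of $j$ for each $j<n$, and a root $\alpha_n$ within $1/3$ of $N$. The equation $P(\alpha_j)=0$ gives $|\alpha_j-j|=\Theta(1/N)$ for $j<n$.

The polynomial $P$ is irreducible. Otherwise it has a monic integral factor that vanishes at some $\alpha_j$, $j<n$, but not at $\alpha_n$. The value of this factor at $j$ would be a nonzero integer of size $O(1/N)$.

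Let $V:=(\alpha_j^{k-1})_{j,k}$. Then $\mathcal O:=V\mathbf Z^n$ is a ring under coordinatewise multiplication, and $|\det V|=\Theta(N^{n-1})$. Put $G:=N(V')^{-1}$, so that

$$\Gamma=\{w\mid w'o\in N\mathbf Z\ \text{ for all }o\in\mathcal O\}.$$

This gives (a).

The matrix $V'V$ is integral, so $(\det V)^2w/N\in\mathcal O$ for $w\in\Gamma$. The product of the coordinates of a nonzero element of $\mathcal O$ is a nonzero integer. This gives (c).

For $k<n$, the vector $\omega_k:=(1/(\alpha_j-k))_j$ is a unit of $\mathcal O$, by the form of $P$. Its coordinates have absolute value $\Theta(N)$ at $j=k$, $\Theta(1/N)$ at $j=n$, and $\Theta(1)$ elsewhere. Put $\lambda_j(t):=2\sum_kt_k\log_N|(\omega_k)_j|$. Then $\mathbf 1'\lambda(t)=0$ and

$$\lambda(t)=\Big(2t_1,\dots,2t_{n-1},-2\sum_kt_k\Big)+O(\|t\|/\log N).$$

For integral $t$, the matrix $D_t$ is multiplication by a unit. It preserves $\mathcal O$, and hence $\Gamma$. This gives (d).

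Finally, $\omega_1,\dots,\omega_{n-1}$ and $(\alpha_j)_j$ are elements of $\mathcal O$ with coordinates $O(N)$. They are linearly independent, by diagonal dominance. A nonzero $w\in\Gamma$ has scalar product of absolute value at least $N$ with one of them. Hence $\|w\|>n\beta$ for a suitable constant $0<\beta\le1$. Now $\mathbf 1\in\mathcal O$, so the hypotheses of (b) imply $\mathbf 1'w\le0$, and then $\|w\|\le n\beta$. This gives (b). $\square$

Let $\pi:\mathbf R^n\to\mathbf R^n/\Gamma$ be the projection, and let $\operatorname{mes}$ be the uniform probability measure on this torus. Put $m:=n(2n+h+4)$.

**Lemma 4.4.** (a) *Uniformly over nonzero $w\in\Gamma$,*

$$\sum_{t\in\mathbf Z^{n-1}}\min\{1,(N/\|D_tw\|)^{1/2}\}=O(1).$$

(b) *Let $t\ne\tilde t$ in $\mathbf Z^{n-1}$. Let $X$ and $\tilde X$ be the images under $D_{mt}$ and $D_{m\tilde t}$ of two axis-parallel cubes of side $\sigma\ge N^{-n-3}$. Then*

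$$\operatorname{mes}(\pi X\cap\pi\tilde X)\le(1+2/N)^n(\sigma^n/\det\Gamma)^2.$$

*Proof.* (a) Let $k\ge1$. If $\|D_tw\|\le N^k$, then by Lemma 4.3(c) all the numbers $\log_N|(D_tw)_j|$ lie in $[-h-(n-1)k,\,k]$. By Lemma 4.3(d), at most $(h+nk+1)^{n-1}$ vectors $t$ have this property. The terms with $\|D_tw\|>N^{k-1}$ are at most $N^{1-k/2}$. Summing over $k$ gives the claim.

(b) Let $l_j,\tilde l_j$ be the sides of the two boxes. Put $H_j:=\max\{l_j,\tilde l_j\}$ and $H:=(\prod_jH_j)^{1/n}$. Both boxes have volume $\sigma^n$, so

$$H^n=\sigma^n\prod_j\max\{1,l_j/\tilde l_j\}=\sigma^n\prod_j\max\{1,\tilde l_j/l_j\}\ge\sigma^nN^m.$$

Thus $H\ge N^{n+h+1}$. Solve $\lambda(s)=(\log_N(H_j/H))_j$, and round $s$ to a nearest integral vector $\bar s$. Then $(D_{\bar s})_{jj}\le N^nH_j/H$. So $\Pi:=D_{\bar s}G[0,1)^n$ is a fundamental domain of $\Gamma$ on which $|x_j|\le H_j/N$ for all $j$.

We have $\operatorname{vol}(X\cap(\tilde X+w))=\prod_j\varphi_j(w_j)$, where $\varphi_j$ is a trapezoidal function with integral $l_j\tilde l_j$ and maximum $\min\{l_j,\tilde l_j\}$. Let $\varphi_j^+(x)$ be the maximum of $\varphi_j$ within distance $H_j/N$ of $x$. Then $\int\varphi_j^+=(1+2/N)l_j\tilde l_j$. Integrating $\prod_j\varphi_j^+$ over the sets $w+\Pi$ gives

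$$\det\Gamma\sum_{w\in\Gamma}\operatorname{vol}(X\cap(\tilde X+w))\le(1+2/N)^n\sigma^{2n}.$$

The sum on the left is at least $\det\Gamma\cdot\operatorname{mes}(\pi X\cap\pi\tilde X)$. $\square$

### 4.3 Proof of Theorem 4.1

*Step 1: the matrix and the objectives.* Put

$$\mathcal D:=\{D_{mt}\mid t\in\{1,\dots,r\}^{n-1}\},\qquad\xi:=N^{-n-3},\qquad Q:=N^{4nmr+h+n+4}.$$

Let $A$ be obtained by rounding the entries of $QG$ to nearest integers, and let $\Lambda:=A\mathbf Z^n$. Then $\Phi:=AG^{-1}=Q(\mathrm{Id}+F)$ with $\|F\|\le N^{h+1}/Q$. Hence $\Delta=\Theta(Q^nN)$, which gives the bounds on $L$.

For $D\in\mathcal D$ we have $\|D\|,\|D^{-1}\|\le N^{2nmr}$. The matrix

$$\Psi_D:=\Phi D=QD(\mathrm{Id}+D^{-1}FD)$$

maps $\Gamma$ onto $\Lambda$. Moreover $\|D^{-1}FD\|\le\xi$ and $\|\Psi_D^{-1}\|\le\xi$. Therefore

$$x\ge\xi\|x\|\mathbf 1\ \Longrightarrow\ \Psi_Dx\ge0\ \Longrightarrow\ x\ge-\xi\|x\|\mathbf 1.\tag{4.1}$$

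For $g\in[1,2]^n$ define $\gamma_D$ by $\gamma_D'\Psi_D=g'$. By (4.1),

$$\Psi_Dx\ge0\ \Longrightarrow\ g'x\ge(1-2n\xi)\|x\|\ge\|x\|/2.\tag{4.2}$$

In particular $\gamma_D>0$.

Fix a scheme with $|I|\le\kappa(rN)^{n-1}$. For almost every $g$, all the $\gamma_D$ are generic. Let $C_{i,D}$ be the image under $\Psi_D^{-1}$ of the cone $C_i$ that belongs to $\gamma_D$. Its generators $u=\pm D^{-1}\Phi^{-1}w_{ik}$ form a basis of $\Gamma$ and satisfy $g'u>0$. By Lemma 2.2(b) and (4.1), for each $D$ these cones cover the cube

$$S:=[\theta,2\theta)^n,\qquad\theta:=\beta/(8n).$$

*Step 2: cones with long generators cover little.* Put $T:=N/(8nd)$. Call $C_{i,D}$ *long* if its generators $u_1,\dots,u_n$ all satisfy $g'u_k\ge T$. Since $g'x\le1$ on $S$, a long cone satisfies

$$\operatorname{vol}(S\cap C_{i,D})\le\frac{\det\Gamma}{n!\prod_kg'u_k}\le O(N^{1-n})\,\frac T{g'u_1}.\tag{4.3}$$

Take $g$ uniformly at random in $[1,2]^n$. For fixed $u\ne0$, the variable $g'u$ has density at most $1/\|u\|$. Splitting according to whether $|g'u|\le(T\|u\|)^{1/2}$, we get

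$$\mathbf E\Big[\frac T{|g'u|}\,;\ |g'u|\ge T\Big]\le\min\{1,\,3(T/\|u\|)^{1/2}\}.$$

Apply this to $u=D^{-1}\Phi^{-1}w_{i1}$. By Lemma 4.4(a), the sum of the right sides over $D\in\mathcal D$ is $O(1)$ for each $i$. So the sum of the volumes in (4.3), over all long cones, has expectation $O(|I|N^{1-n})=O(\kappa r^{n-1})$.

If $\kappa$ is small enough, we can therefore fix $g$ such that all $\gamma_D$ are generic and

$$\sum_{(i,D):\ C_{i,D}\text{ long}}\operatorname{vol}(S\cap C_{i,D})\le\tfrac14r^{n-1}\theta^n.\tag{4.4}$$

When $r=1$ no averaging is needed. As $T/g'u_1\le1$ in (4.3), the bound (4.4) then holds for every $g$ with $\gamma_D$ generic.

*Step 3: the other cones cause failures.* Partition $S$ into $J^n$ half-open cubes $q$ of side $\sigma:=\theta/J$, where $J:=N^{n+2}$. Note that $\sigma\ge2\xi$. Let $q^+:=q+[-\sigma,\sigma]^n$.

A hyperplane meets $O(J^{n-1})$ of the sets $q^+$. For each $D$, the cones $C_{i,D}$ have at most $n|I|\le nN^{n+1}$ facet hyperplanes. Together these meet a fraction $O(1/N)$ of the sets $q^+$, which is less than $1/4$. Each remaining $q^+$ lies in the interior of some $C_{i,D}$.

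Call a pair $(D,q)$ *marked* if $q^+$ lies in the interior of a cone $C_{i,D}$ that is not long. By (4.4), at least half of all pairs are marked. For each marked pair, choose such a cone and a generator $u$ of it with $g'u<T$, and put

$$X_{D,q}:=D(q+u/2).$$

We claim that for every $x\in X_{D,q}$, the scheme fails at $(b,\gamma_D)$, where $b:=\lfloor\Phi x\rfloor$.

Write $\Psi_D^{-1}b=x_0+u/2+e$ with $x_0\in q$ and $\|e\|\le\xi$. Then

$$\Psi_D^{-1}(b+[-1,1]^n)\subset q^++u/2\subset\operatorname{int}C_{i,D}.$$

Lemma 2.2(c), with $y=b$, gives

$$\rho(b,\gamma_D)\le g'(x_0+u/2+e)\le1+T/2+2n\xi\le T.$$

Now let $y\in Y(b)$ and $\bar x:=\Psi_D^{-1}y$. Then $\bar x=x_0+e+w/2$ with $w\in u+2\Gamma$. As $u$ belongs to a basis of $\Gamma$, we have $w\ne0$. If $\|\bar x\|\le N/(4n)$, then by (4.1),

$$w\ge-2(\xi N+2\theta+\xi)\mathbf 1\ge-\beta\mathbf 1,\qquad\mathbf 1'w\le N/2+2n\xi<N.$$

This contradicts Lemma 4.3(b). So $\|\bar x\|>N/(4n)$, and (4.2) gives $\gamma_D'y=g'\bar x\ge N/(8n)=dT$. Thus $p(b,\gamma_D)\ge dT$, which proves the claim.

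*Step 4: counting the failures.* Let $E_D$ be the union of the sets $\pi X_{D,q}$ over the marked pairs with this $D$, and let $E:=\bigcup_DE_D$.

Suppose $D(x_0+u/2)$ and $D(\tilde x_0+\tilde u/2)$ have the same projection, where $x_0,\tilde x_0\in S$ and $u,\tilde u\in\Gamma$. Then $2(x_0-\tilde x_0)\in\Gamma$, and Lemma 4.3(b) gives $x_0=\tilde x_0$. So for fixed $D$ the sets $\pi X_{D,q}$ are disjoint, each of measure $\sigma^n/\det\Gamma$. Hence

$$\nu:=\sum_D\operatorname{mes}E_D\ge\frac{r^{n-1}\theta^n}{2\det\Gamma}=\Omega(r^{n-1}/N).$$

For $D\ne\tilde D$, summing Lemma 4.4(b) over pairs of boxes gives

$$\operatorname{mes}(E_D\cap E_{\tilde D})\le(1+2/N)^n\operatorname{mes}E_D\cdot\operatorname{mes}E_{\tilde D}.$$

The Cauchy–Schwarz inequality for $\sum_D[E_D]$ now yields $\nu^2\le\operatorname{mes}E\cdot(\nu+(1+2/N)^n\nu^2)$. Since $1/N\le N/r^{n-1}$, we obtain

$$\frac1{\operatorname{mes}E}\le\frac1\nu+(1+2/N)^n\le1+\frac{KN}{r^{n-1}}.$$

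The map $x\mapsto\lfloor\Phi x\rfloor$ induces a map from $\mathbf R^n/\Gamma$ to $\mathbf Z^n/\Lambda$ whose fibres have measure $1/\Delta$. So the image of $E$ has at least $\Delta\operatorname{mes}E$ classes. By Step 3, the scheme fails at each of them for one of the objectives $\gamma_D$. This proves (a).

For (b), use the last paragraph of Step 2 and let $g$ range over $(1,2)^n$. $\square$

## 5 A single right-hand side

Theorem 4.1 uses the fact that the bases do not depend on $b$. The next example shows that exceptional right-hand sides remain even without this restriction.

**Theorem 5.1.** *Let $n=2$, $\Delta>308$, $\Lambda:=\{y\in\mathbf Z^2\mid13y_1+14y_2\equiv0\pmod\Delta\}$, $b:=(12,-2)$ and $\gamma\in[1,2]^2$. Consider any formula that satisfies (2.2)–(2.3) for this $b$, and for which $\gamma$ is generic. If $|I|<\Delta/182$, then*

$$\rho(b,\gamma)\le22<\Delta/14\le p(b,\gamma).$$

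*Proof.* Put $a:=(13,14)$, so that $a'b=128$. The equation $a'y=128$ has the consecutive integral solutions $(12,-2)$ and $(-2,11)$, and hence none in $\mathbf N^2$. So $a'y\ge\Delta$ on $Y(b)$, and $p(b,\gamma)\ge\Delta/14$.

Let $W$ be the cone generated by $(3,-1)$ and $(-1,3)$. Both $a'y$ and $\gamma'y$ are positive on $W\setminus\{0\}$. If $C_i\subset W$, its generators satisfy $a'u_{ik}\ge\Delta$, and so $C_i\cap\{a'y\le\Delta\}$ has area at most $\Delta/2$. The triangle $\{y\ge0\mid a'y\le\Delta\}$ has area $\Delta^2/364$. By Lemma 2.2(b), some $C_i$ therefore meets $\mathbf R^2_+\setminus\{0\}$ without being contained in $W$.

Apart from the origin, this cone lies in the half-plane $\gamma'y>0$. So it contains the sector between $(1,0)$ and $(3,-1)$, or the sector between $(0,1)$ and $(-1,3)$. The interiors of these sectors contain $(12,-2)+[-1,1]^2$ and $(-2,11)+[-1,1]^2$, respectively. Lemma 2.2(c) gives $\rho(b,\gamma)\le22$. $\square$

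With Theorem 3.1, this shows that for $n=2$ the worst case of $\mathcal N(\Lambda,0)$ lies between $\Omega(\Delta)$ and $O(\Delta L)$. So if inspection must succeed at every right-hand side, it can need as many terms, up to a constant factor, as dynamic programming over the group has states. If a fixed fraction of exceptions is allowed, a number of terms polynomial in $\log\Delta$ suffices in every fixed dimension.

Our lower bounds concern the inspection of formulas satisfying (2.3). They do not restrict methods that process the formula further [5, 11], or other methods of parametric integer programming [6, 8]. We have not determined the worst case of $\mathcal N(\Lambda,0)$ for $n\ge3$, nor the right power of $L$ when a single objective is fixed in advance.
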